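\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\algnotext{EndIf}
\algnotext{EndWhile}

\title{Contiguous Cake Cutting with Good and Bad Parts:\\ Approximation Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to divide an entire cake into intervals, one per agent, when each agent may like some parts and dislike others. Valuations are additive and are normalized so that the absolute value of each density integrates to $1$. For any number of agents, we show that there is an allocation in which an agent whose bad parts have total weight $\beta$ has envy at most $\min\{1/4,(1+\beta)/5\}$. For explicitly given piecewise constant valuations, we compute one in polynomial time. The earlier guarantees of $1/3$, due to Goldberg, Hollender, and Suksompong, and $1/4+o(1)$, due to Barman and Kulkarni, require all valuations to be non-negative. For non-negative valuations, we also show how to keep the envy of all but one prescribed agent at most $2/11$.
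\end{abstract}

\section{Introduction}

Cake cutting models the division of a heterogeneous resource, such as a strip of land or a period of time, among agents who value its parts differently. A standard goal is \emph{envy-freeness}: nobody should prefer another share to her own. One often also needs each share to be \emph{contiguous}.

When every part of the cake is desirable, both requirements can be met \cite{Str80}. However, no finite query protocol meets them for three or more agents \cite{Str08}. Goldberg, Hollender, and Suksompong \cite[Theorem~3.1]{GHS} therefore turned to approximation. They gave a polynomial-time algorithm under which no agent's envy exceeds $1/3$ of her value for the cake. Barman and Kulkarni \cite{BK} lowered this to $1/4+o(1)$, which is the best published bound that we know of.

Both results assume non-negative valuations. Many resources are instead \emph{mixed}: a duty roster contains hours that a worker wants and hours that she would rather avoid, workers disagree about which are which, and every hour must be covered. Both algorithms finish by attaching leftover cake to existing shares, and in a mixed cake this step can ruin the share of the recipient. Cutting a piece is also no longer harmless, since a part can be worth more than the whole. Can we still guarantee low envy in polynomial time, and must the guarantee be weaker than those above?

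\subsection{Our Contributions}

In Section~\ref{sec:mixed} we remove the sign assumption from the theorem of Goldberg et al.\ and lower its constant at the same time. Normalize each additive valuation so that its good and bad parts have total weight $1$, and let $\beta_i$ be the weight of the bad parts for agent $i$. For explicit piecewise constant valuations and any number of agents, we compute in polynomial time a contiguous allocation of the whole cake in which agent $i$ has envy at most
\[
\varepsilon_i=\min\Bigl\{\frac14,\ \frac{1+\beta_i}{5}\Bigr\}.
\]
Thus the bound of Barman and Kulkarni holds for mixed cakes, without the lower-order term. An agent who dislikes nothing has envy at most $1/5$, whatever the signs of the other valuations. The same proof gives existence for all integrable densities. If all valuations are non-negative, the algorithm needs only $O(n^2)$ Robertson--Webb queries.

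Our main algorithm inserts agents one at a time by cut-and-choose. We show that insertion can fail only if some agent sees one of two specific patterns, each involving two pieces. A preliminary moving-knife phase prevents these patterns from ever appearing. A separate algorithm handles the case in which every agent has negative value for the whole cake.

In Section~\ref{sec:allbutone} we return to non-negative valuations and go below $1/5$ for all agents but one. With $O(n^2)$ queries, we keep the envy of any prescribed $n-1$ agents at most $2/11$. That result gives no guarantee to the remaining agent.

\subsection{Further Related Work}

Segal-Halevi \cite{SH} studied contiguous envy-free division of mixed cakes and proved existence for three agents. Meunier and Zerbib \cite{MZ} extended this to four agents and to any prime number of agents, and Avvakumov and Karasev \cite{AK} to prime powers. These proofs are topological. Aziz et al.\ \cite{ACIW} compute contiguous \emph{proportional} allocations of mixed cakes. We are not aware of an earlier polynomial-time envy guarantee for contiguous division of a mixed cake among an arbitrary number of agents. Farhadi and Hajiaghayi \cite{FH} rule out bounded query protocols for approximate envy-freeness with signed valuations. They normalize the net value of the cake and use an oracle model, so their setting differs from ours.

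For non-negative valuations, Arunachaleswaran et al.\ \cite{ABKR} obtain multiplicative envy $2+o(1)$. Kawase, Roy, and Sanpui \cite{KRS} prove PPAD-completeness for inverse-polynomial additive envy. Arbitrarily small envy for a few agents is studied in \cite{HR,FHLT,MS}.

Several of our ingredients have precedents. The moving knives follow \cite{DS,GHS}. Our safe intervals play a role similar to the bifurcating intervals of \cite{BK}. Adding agents one at a time and letting displaced agents move is in the spirit of Milchtaich's argument for congestion games \cite{Mil}.

\section{Preliminaries}

The cake is $[0,1]$ and the set of agents is $[n]=\{1,\dots,n\}$. Agent $i$ has an integrable density $f_i:[0,1]\to\mathbb R$. For an interval $I$, her \emph{good mass}, \emph{bad mass} and \emph{value} are
\[
g_i(I)=\int_I\max\{f_i,0\},\qquad b_i(I)=\int_I\max\{-f_i,0\},\qquad v_i(I)=g_i(I)-b_i(I).
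\]
Since $v_i([0,1])$ may be zero, we normalize by $g_i([0,1])+b_i([0,1])=1$, and we put $\beta_i=b_i([0,1])$. The valuation is \emph{non-negative} if $\beta_i=0$, in which case this is the usual normalization.

Intervals that share only an endpoint are called disjoint, and intervals of length zero are identified with $\emptyset$. A \emph{contiguous allocation} is a partition of the whole cake into possibly empty intervals $A_1,\dots,A_n$, where agent $i$ receives $A_i$. Her \emph{envy} is $\max_j v_i(A_j)-v_i(A_i)$.

An \emph{explicit piecewise constant} valuation is given by its rational breakpoints and density values, written in binary. For non-negative valuations we also use the \emph{Robertson--Webb model}. There, an algorithm may ask for $v_i([x,y])$, or for the leftmost $y$ at which $v_i([x,y])$ reaches a given value.

We need one known existence result.

\begin{lemma}\label{lem:four}
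For any $k\le4$ agents, any interval $R$ can be partitioned into $k$ possibly empty intervals, one per agent, so that none of these agents envies another. For explicit piecewise constant valuations and rational endpoints of $R$, such a partition can be found in polynomial time.
\end{lemma}

\begin{proof}
Assume $k\ge2$ and $R\neq\emptyset$. Meunier and Zerbib \cite[Theorem~1]{MZ} prove the following when $k$ is prime or equal to $4$. Suppose that, for every partition into at most $k$ nonempty intervals, each agent names preferred options among these intervals and $\emptyset$. Suppose also that preferences are closed under limits, and that $\emptyset$ is never preferred when there are exactly $k$ intervals. Then the intervals of some partition can all be given to distinct agents so that every agent receives a preferred option.

Let each agent prefer her most valuable options, where $\emptyset$ is an option exactly when there are fewer than $k$ intervals. These preferences are closed, because values are continuous and the value of a vanishing interval tends to $0$. This proves existence.

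For the computation we use enumeration, as in \cite{AFG}. Try every order of the agents and, for each of the at most three cuts, every cell between consecutive breakpoints. For each choice, envy-freeness is a system of linear inequalities in the cut positions.
\end{proof}

\section{Approximation Algorithms for Mixed Cakes}\label{sec:mixed}

\begin{theorem}\label{thm:main}
For any number $n$ of agents with normalized, possibly signed, additive valuations, there is a contiguous allocation in which each agent $i$ has envy at most $\varepsilon_i=\min\{1/4,(1+\beta_i)/5\}$. Such an allocation can be computed deterministically
\begin{itemize}
\item in polynomial time, if the valuations are explicit and piecewise constant;
\item in polynomial time with $O(n^2)$ Robertson--Webb queries, if all valuations are non-negative.
\end{itemize}
\end{theorem}

Throughout this section we divide $f_i$ by $\varepsilon_i$, so that \emph{the goal is envy at most $1$}. Let $G_i$ and $B_i$ be the good and bad mass of the whole cake after this scaling. There are two types of agents:
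\[
\text{type I }(\beta_i\ge1/4):\quad G_i+B_i=4;
\qquad\qquad
\text{type II }(\beta_i<1/4):\quad G_i+2B_i=5.
\]
We drop the subscript when discussing a single agent.

Section~\ref{sec:insert} describes the insertion procedure, and Section~\ref{sec:obstr} determines when it can fail. Sections~\ref{sec:like} and~\ref{sec:dislike} give the two algorithms, and Section~\ref{sec:proof} completes the proof.

\subsection{Inserting Agents}\label{sec:insert}

A \emph{division} $\mathcal D$ is a partition of the cake into finitely many nonempty intervals, called \emph{pieces}. Fix an agent. For a piece $S$, let $q(S)$ be the largest good mass of any other piece, or $0$ if there is no other piece. The agent \emph{accepts} $S$ if
\[
v(S)\ge q(S)-1 .
\]
We compare with good mass because, unlike value, it cannot increase when a piece is cut. Hence she continues to accept $S$ when other pieces are cut. She is \emph{content} if every piece has value at most $1$ to her.

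A \emph{configuration} is a division in which every piece is held by an agent who accepts it, and nobody holds two pieces. If all agents without a piece are content, then giving them empty intervals yields an allocation with envy at most $1$.

Some intervals are accepted regardless of the other cuts. Put
\[
\sigma(J)=2g(J)-b(J),\qquad T=G-1,
\]
and call an interval $J$ \emph{safe} if $\sigma(J)\ge T$. This says that $v(J)\ge G-g(J)-1$, so the agent accepts $J$ in every division of which it is a piece. Note that $\sigma$ is additive.

\begin{definition}
A piece $S=[s,t]$ is \emph{splittable} for an agent if, for every $x\in[s,t]$, at least one of the following numbers is non-negative:
\begin{align*}
\varphi_1(x)&=v([s,x])-\max\{g([x,t]),q(S)\}+1,\\
\varphi_2(x)&=v([x,t])-\max\{g([s,x]),q(S)\}+1.
\end{align*}
\end{definition}

For an interior point $x$, this means that she accepts one of the two parts after a cut at $x$.

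\begin{lemma}\label{lem:mark}
Suppose that an agent is not content and that $S$ is splittable for her. Then she accepts $S$. Moreover, there is an interior point of $S$ such that she accepts both parts when $S$ is cut there.
\end{lemma}

\begin{proof}
Some piece has good mass greater than $1$, so $\varphi_1(s)<0$ and $\varphi_2(t)<0$. Hence $\varphi_2(s)\ge0$, which says that she accepts $S$, and $\varphi_1(t)\ge0$. The sets $\{\varphi_1\ge0\}$ and $\{\varphi_2\ge0\}$ are closed and nonempty, and they cover $[s,t]$. They therefore have a common point, which is neither $s$ nor $t$.
\end{proof}

The procedure \textsc{Insert} starts from a configuration. At the start, and whenever the division changes, each agent who is not content chooses a splittable piece as her \emph{target} and a point as in Lemma~\ref{lem:mark} as her \emph{mark}. Content agents have no target.

We allow one exception to this rule. One holder may be declared the \emph{keeper} of her initial piece, with a fixed interior mark that separates it into two intervals that are safe for her. Until that piece is cut, it is her target, whether or not she is content. Afterwards she follows the ordinary rule.

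While some agent $j$ has no piece and is not content, \textsc{Insert} considers her target $S$ and its holder $h$.
\begin{itemize}
\item If $S$ is also the target of $h$, it is cut at the mark of $h$. Agent $j$ takes a part that she accepts, and $h$ takes the other part.
\item Otherwise $j$ takes $S$, and $h$ is left without a piece.
\end{itemize}

\begin{lemma}\label{lem:insert}
Suppose that whenever an agent has to choose a splittable piece, one exists. Then \textsc{Insert} ends after $O(n^2)$ steps, of which at most $n-1$ are cuts, and yields a contiguous allocation with envy at most $1$.
\end{lemma}

\begin{proof}
Each step preserves the property of being a configuration. In a cut, $j$ accepts one part because $S$ is splittable for her, $h$ accepts both parts, and the other holders still accept their pieces. In a replacement, $j$ accepts $S$ by Lemma~\ref{lem:mark}.

Since the pieces have distinct holders, there are at most $n-1$ cuts. While the division stays the same, targets are fixed, and each replacement increases the number of agents who hold their own target. So there are at most $n$ replacements per division. At the end, all agents without a piece are content.
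\end{proof}

For non-negative valuations, targets and marks have a simple form.

\begin{lemma}\label{lem:half}
Let an agent with a non-negative valuation not be content, and let $S$ be a most valuable piece for her. If $v(S)/2\ge q(S)-1$, then $S$ is splittable, and a point that halves its value can serve as her mark. The inequality holds whenever $q(S)\le2$.
\end{lemma}

\begin{proof}
After any cut, a more valuable part is worth at least the other part and at least $v(S)/2$. At a halving point this applies to both parts. If $q(S)\le2$, then $v(S)/2\ge q(S)/2\ge q(S)-1$.
\end{proof}

\subsection{Obstructions}\label{sec:obstr}

In a mixed cake, a piece of low value may hide much good mass, so an agent may have to target a piece other than her favorite. The next lemma shows that she can find a target unless one of two patterns occurs.

\begin{definition}
Two distinct pieces $X,Y$, in either order on the cake, form an \emph{obstruction} for an agent if
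\begin{itemize}
\item she has type I, and $g(X)>3/2$, $g(Y)>1$ and $b(X)+g(Y)>9/4$; or
\item she has type II, and $2g(X)>2+v(Y)$ and $2g(Y)>2+v(X)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:split}
If an agent is not content and the division contains no obstruction for her, then some piece is splittable for her.
\end{lemma}

\begin{proof}
We first record what follows when a piece $S$ is not splittable. Write $q=q(S)$, and take a point at which both $\varphi_1$ and $\varphi_2$ are negative. Let the two parts have good masses $g_1\le g_2$ and corresponding bad masses $b_1,b_2$. Then
\[
g_1-b_1<\max\{g_2,q\}-1,\qquad g_2-b_2<\max\{g_1,q\}-1 .
\]
There are three possibilities.
\begin{itemize}
\item[(a)] $q\le g_1$. Adding the inequalities gives $b(S)>2$.
\item[(b)] $q\ge g_2$. Adding them gives $v(S)<2q-2$.
\item[(c)] $g_1<q<g_2$. Adding them gives $b(S)>g_1+2-q$. The second inequality alone gives $b(S)>g_2+1-q$ and $v(S)<g_1+q-1$.
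\end{itemize}

Suppose now that no piece is splittable. Recall that no agent has both $G+B>4$ and $G+2B>5$.

Let $W$ be a most valuable piece, and let $w=v(W)>1$. Apply the above with $S=W$. In case (a), $b(W)>2$ and $g(W)>3$, which is impossible. In case (c), $w>1$ gives $g_1+q>2$, and hence $g_2>q>1$. Then $G\ge g_1+g_2+q>3$ and $B>g_2+1-q>1$, which is again impossible. So case (b) holds, and some piece $X\ne W$ satisfies
\begin{equation}\label{eq:X}
2g(X)>2+w>3 .
\end{equation}

Let $Y$ be a piece of largest good mass among those other than $X$. Then $q(X)=g(Y)\ge g(W)>1$ and $v(Y)\le w$. Apply the three possibilities with $S=X$.

\emph{Case (a).} Here $B>2$ and $G\ge g(X)+g(Y)>5/2$, which is impossible.

\emph{Case (b).} Here $2g(Y)>2+v(X)$, while \eqref{eq:X} gives $2g(X)>2+v(Y)$. Adding these inequalities and using $2g-v=g+b$, we obtain $G+B>4$. So the agent has type II, and $X,Y$ form an obstruction.

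\emph{Case (c).} Adding the two lower bounds on $b(X)$ gives
\begin{equation}\label{eq:c}
2b(X)+2g(Y)>g(X)+3 .
\end{equation}
Together with \eqref{eq:X}, this yields
\[
G+2B\ \ge\ g(X)+g(Y)+2b(X)+b(Y)\ >\ 2g(X)+3-v(Y)\ >\ 5 .
\]
So the agent has type I. We have $g(X)>3/2$ and $g(Y)>1$, and \eqref{eq:c} gives $b(X)+g(Y)>9/4$. Thus $X,Y$ form an obstruction.

Every case contradicts our assumptions.
\end{proof}

An obstruction uses up most of an agent's mass, and this lets us locate it with a moving knife.

\begin{lemma}\label{lem:obstr}
If $X,Y$ form an obstruction for an agent, then $T>0$, and every interval $J$ satisfies the following.
\begin{enumerate}
\item[(i)] If $J$ contains both $X$ and $Y$, then $\sigma(J)>2T$.
\item[(ii)] If $J$ is disjoint from both, then $\sigma(J)<T$.
\item[(iii)] If $J$ contains one and is disjoint from the other, then $\sigma(J)>T$.
\end{enumerate}
\end{lemma}

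\begin{proof}
Let $r=G-g(X)-g(Y)\ge0$. We claim that
\begin{equation}\label{eq:r}
2r+B<2\qquad\text{and}\qquad 2r<T .
\end{equation}
For type I, we have $r+B=4-g(X)-g(Y)<3/2$ and $r\le4-g(X)-g(Y)-b(X)<1/4$, while $T>3/2$. For type II, adding the two defining inequalities gives $g(X)+g(Y)>4-B$. Since $G=5-2B$, it follows that $r<1-B$, while $T=4-2B$. In both cases \eqref{eq:r} follows, and in particular $T>0$.

In (i) we now have $\sigma(J)\ge2(G-r)-B>2T$. In (ii) we have $\sigma(J)\le2r<T$.

For (iii), consider first type I, where
\[
\sigma(J)-T=2g(J)+\bigl(B-b(J)\bigr)-3 .
\]
If $J$ contains $X$, this is positive because $g(X)>3/2$. If $J$ contains $Y$ and is disjoint from $X$, it is at least $2g(Y)+b(X)-3>1+9/4-3>0$.

For type II, we may assume by symmetry that $J$ contains $X$ and is disjoint from $Y$. Twice the first defining inequality plus the second gives $3g(X)+b(X)+2b(Y)>6$. Therefore
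\begin{align*}
\sigma(J)-T&=2g(J)+B+\bigl(B-b(J)\bigr)-4\\
&\ge 2g(X)+b(X)+2b(Y)-4\\
&\ge\tfrac23\bigl(3g(X)+b(X)+2b(Y)\bigr)-4>0 .\qedhere
\end{align*}
\end{proof}

\subsection{When Some Agent Has Non-Negative Total Value}\label{sec:like}

Call agent $i$ \emph{rich at $\ell$} if $T_i>0$ and $\sigma_i([\ell,1])>2T_i$. For such an agent, let $x_i(\ell)$ be the leftmost point $x\ge\ell$ with $\sigma_i([\ell,x])=T_i$. By continuity, $\ell<x_i(\ell)<1$, and
\begin{equation}\label{eq:rich}
\sigma_i([\ell,x])\le T_i\quad\text{and}\quad\sigma_i([x,1])>T_i
\qquad\text{for all }x\in[\ell,x_i(\ell)].
\end{equation}

Algorithm~\ref{alg:like} moves a knife from left to right and serves the first rich agent for whom the current interval becomes safe. It makes a cut only when a second rich agent is present. By \eqref{eq:rich}, that agent is willing to hold the entire remainder, including its bad parts.

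\begin{algorithm}[ht]
\caption{Division when some agent has non-negative total value}\label{alg:like}
\begin{algorithmic}[1]
\State $\ell\gets0$, \ $N\gets[n]$, \ $k\gets$ an agent with $v_k([0,1])\ge0$
\While{at least two agents of $N$ are rich at $\ell$}
  \State $j\gets$ one of these agents with the smallest $x_j(\ell)$
  \State $k\gets$ another one of these agents
  \State give $[\ell,x_j(\ell)]$ to $j$
  \State $\ell\gets x_j(\ell)$, \ $N\gets N\setminus\{j\}$
\EndWhile
\If{some agent of $N$ is rich at $\ell$}
  \State $k\gets$ this agent; declare her the keeper of $[\ell,1]$, with mark $x_k(\ell)$
\EndIf
\State give $[\ell,1]$ to $k$
\State \Return the result of \textsc{Insert}
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:like}
If $v_i([0,1])\ge0$ for some agent $i$, then Algorithm~\ref{alg:like} returns a contiguous allocation with envy at most $1$.
\end{proposition}

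\begin{proof}
Let $\mathcal D_0$ be the division passed to \textsc{Insert}. Each piece assigned in the loop is safe for its holder, and the holder $k$ of the last piece is still in $N$. If there is a keeper, then the last piece and both of its parts at her mark are safe for her. If there is no keeper and the loop ran, then the last piece is safe for $k$ by \eqref{eq:rich}. Otherwise the last piece is the whole cake, which $k$ accepts since $v_k([0,1])\ge0$. So \textsc{Insert} starts from a configuration.

Suppose that agent $i$ has to choose a splittable piece in a division $\mathcal D$ arising during \textsc{Insert}. Then $\mathcal D$ refines $\mathcal D_0$. Moreover, if $i$ was declared the keeper, then her initial mark is already a cut of $\mathcal D$. By Lemmas~\ref{lem:insert} and~\ref{lem:split}, it suffices to show that $\mathcal D$ contains no obstruction for $i$.

Assume that it contains one. Let $[s,t]$ be the left one of its two pieces, and let $[u,u']$ be the piece of $\mathcal D_0$ containing $[s,t]$. By Lemma~\ref{lem:obstr}(i), agent $i$ is rich at $u$. By part (ii), no interval to the left of $s$ is safe for her, so she was still in $N$ when the knife stood at $\ell=u$. By part (iii), $\sigma_i([u,t])>T_i$, and hence
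\[
x_i(u)<t\le u' .
\]
A piece starting at $u$ and assigned in the loop would have ended no later than $x_i(u)$. So $[u,u']$ is the last piece, $i$ is its keeper, and $x_i(u)$ is a cut of $\mathcal D$. As $[s,t]$ is a piece of $\mathcal D$, we get $x_i(u)\le s$. But then the safe interval $[u,x_i(u)]$ lies to the left of $s$, a contradiction.
\end{proof}

\subsection{When Every Agent Has Negative Total Value}\label{sec:dislike}

If $v_i([0,1])<0$ for all $i$, there may be nobody who accepts the whole cake. On the other hand, every agent now has $\beta_i>1/2$, so
\[
G_i+B_i=4\qquad\text{and}\qquad G_i<2 .
\]
Algorithm~\ref{alg:dislike} serves agents from the two ends of the remaining interval $R$, using intervals worth at most $G_i/4$ to each waiting agent $i$. It keeps four agents to share whatever is left. Prefixes and suffixes may be empty.

\begin{algorithm}[ht]
\caption{Division when every agent has negative total value}\label{alg:dislike}
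\begin{algorithmic}[1]
\State $R\gets[0,1]$, \ $N\gets[n]$
\While{$|N|>4$}
  \If{a prefix or suffix of $R$ is worth at least $G_i/4$ to some $i\in N$}\Comment{Case 1}
    \State $J\gets$ a shortest such interval; \ $j\gets$ an agent of $N$ with $v_j(J)\ge G_j/4$
  \Else
    \State $j\gets$ any agent of $N$
    \If{$v_j(I)\le1$ for every interval $I\subseteq R$}\Comment{Case 2}
      \State $J\gets\emptyset$
    \Else\Comment{Case 3}
      \State choose an interval $I\subseteq R$ with $v_j(I)>1$
      \State $J\gets I$ extended to an end of $R$, on a side adding the least bad mass for $j$
    \EndIf
  \EndIf
  \State give $J$ to $j$; \ $R\gets R\setminus J$; \ $N\gets N\setminus\{j\}$
\EndWhile
\State divide $R$ among $N$ using Lemma~\ref{lem:four}
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:dislike}
If $v_i([0,1])<0$ for all agents $i$, then Algorithm~\ref{alg:dislike} returns a contiguous allocation with envy at most $1$.
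\end{proposition}

\begin{proof}
For $n\le4$ the allocation is envy-free, so assume $n>4$. Each $J$ is a prefix or suffix of $R$, so $R$ remains an interval. Moreover,
\begin{equation}\label{eq:small}
v_i(J)\le G_i/4\quad\text{for every agent $i$ who is in $N$ when $J$ is chosen.}
\end{equation}
In Case 1 this follows from minimality and continuity. In the other cases it holds for every prefix and suffix.

Consider an agent $j$ who is served in the loop.

\emph{Case 1.} She receives value $G_j/4$. Every other share is worth at most $G_j-g_j(J)\le3G_j/4$ to her. Her envy is at most $G_j/2<1$.

\emph{Case 2.} She receives value $0$. Earlier shares are worth at most $G_j/4<1$ to her by \eqref{eq:small}. Later shares are subintervals of $R$, so they are worth at most $1$.

\emph{Case 3.} Extending $I$ adds bad mass at most $B_j/2$, so $v_j(J)>1-B_j/2$. Since $g_j(J)>1$, every other share is worth less than $G_j-1$. The difference is less than $G_j+B_j/2-2=G_j/2<1$.

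Finally, let $i$ be one of the last four agents. She does not envy the other three, so she receives at least $v_i(R)/4\ge-B_i/4$. By \eqref{eq:small}, her envy is at most $(G_i+B_i)/4=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Propositions~\ref{prop:like} and~\ref{prop:dislike} cover all instances and hold for arbitrary integrable densities. Undoing the scaling proves existence. It remains to implement the algorithms.

\paragraph{Piecewise constant valuations.}
Both algorithms take $O(n^2)$ steps. The functions $\varphi_1$ and $\varphi_2$, and the values of $\sigma_i$ and $v_i$ on prefixes and suffixes, are piecewise linear with polynomially many breakpoints. By scanning their linear parts, we can test each piece for splittability and find the leftmost valid mark. In the same way we find $x_i(\ell)$ and the interval in Case 1. A most valuable subinterval of $R$ can be chosen with endpoints among the breakpoints and the ends of $R$, which handles Cases 2 and 3.

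The numbers involved have polynomial length. Apart from the single call to Lemma~\ref{lem:four}, each new cut is a breakpoint or the unique solution of a linear equation in one unknown. This equation expresses the cut as an affine function of a bounded number of earlier cuts, with coefficients of length polynomial in the input size $L$. Hence each new cut multiplies a common denominator of all cuts by at most $2^{\mathrm{poly}(L)}$, and there are fewer than $n$ cuts.

\paragraph{Non-negative valuations.}
Only Algorithm~\ref{alg:like} is used, and every agent has type II with $G=5$, $T=4$ and $\sigma=2v$. One query decides whether she is rich, and one more finds $x_i(\ell)$. So the loop uses $O(n^2)$ queries.

Suppose that an agent has to choose a splittable piece, and let $S$ be a most valuable piece for her. If another piece $Z$ had $2v(Z)>2+v(S)$, then also $2v(S)>2+v(Z)$. This would be an obstruction, which the proof of Proposition~\ref{prop:like} excludes. So Lemma~\ref{lem:half} applies: she can target $S$, and we need to ask for her mark only if she actually cuts. Evaluating each new piece for all agents takes $O(n^2)$ queries in total. \qed

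\section{Lower Envy for All but One Agent}\label{sec:allbutone}

For non-negative valuations, \textsc{Insert} tolerates one large piece in each agent's view. The knife can exploit this if one agent is available to hold the leftover interval.

\begin{theorem}\label{thm:allbutone}
Suppose that all valuations are non-negative, and let $a$ be any agent. In polynomial time and with $O(n^2)$ Robertson--Webb queries, one can compute a contiguous allocation in which every agent other than $a$ has envy at most $2/11$.
\end{theorem}

\begin{proof}
Replace the valuation of $a$ by zero, so that she is always content and accepts every piece. Scale the other valuations to total $11/2$, so that the goal is envy at most $1$.

Move a knife from left to right. An unserved agent $i\neq a$ has \emph{threshold} $3$ until a piece worth more than $2$ to her has been cut off, and threshold $2$ from then on. As soon as the current interval reaches the threshold of some unserved agent, give it to one such agent. When no further threshold can be reached, give any leftover interval to $a$. Then run \textsc{Insert} without a keeper, choosing targets and marks as in Lemma~\ref{lem:half}.

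Call an agent \emph{settled} if at most one piece is worth more than $2$ to her and no piece is worth more than $3$. She stays settled under further cuts, and Lemma~\ref{lem:half} applies to her whenever she is not content. There are three kinds of agents other than $a$.

\begin{itemize}
\item An unserved agent values each piece, including the leftover, at most at her threshold at the time. So she is settled.

\item An agent served at threshold $2$ has seen exactly one earlier piece worth more than $2$, and it is worth at most $3$. The cake to the right of her own piece is worth less than $11/2-2-2=3/2$. So she accepts her piece and is settled.

\item An agent served at threshold $3$ values the rest of the cake at $5/2$, so she accepts her piece. While it is uncut, it is her unique most valuable piece, and Lemma~\ref{lem:half} applies because $3/2\ge5/2-1$. It is therefore her target, and she is not replaced. If it is cut, it is cut at her mark into two parts worth $3/2$ each, and she is settled from then on.
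\end{itemize}

Thus \textsc{Insert} starts from a configuration and always finds the required targets. Lemma~\ref{lem:insert} gives the envy bound. The queries are counted as in Section~\ref{sec:proof}.
\end{proof}

If $a$ is chosen uniformly at random, then each agent has envy at most $2/11$ with probability at least $1-1/n$.

\section{Conclusion}

We have shown that a mixed cake can be divided into intervals among any number of agents with envy at most $1/4$, and with less envy for agents whose bad parts have weight below $1/4$. For explicit piecewise constant valuations, this takes polynomial time.

We do not claim that these constants are optimal. For non-negative valuations, we have not obtained a bound below $1/5$ for all agents simultaneously. The difficulty in Theorem~\ref{thm:allbutone} is the leftover interval: attaching it to its neighbor may create a second large piece in some agent's view. For mixed cakes, a natural next question is whether $1/5$ can be achieved regardless of the weights $\beta_i$.

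\end{document}
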